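# The Lasso Strictly Dominates the Dantzig Selector under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we settle whether the Dantzig selector can be more accurate than the Lasso, for i.i.d. Gaussian designs with proportionally many samples and features. It cannot. For every aspect ratio, every positive noise level and every nonzero signal distribution with a finite second moment, the Lasso with one deterministic penalty has smaller squared error than every point on the Dantzig path. The margin does not vanish with the dimension. The proof reduces the primal and dual Dantzig variables to a two-dimensional Gaussian denoising problem. Its main step is a new inequality showing that a suitable combination of these variables is always worse than optimal soft thresholding.

## 1 INTRODUCTION

The Dantzig selector (Candès and Tao, 2007a) and the Lasso (Tibshirani, 1996) are the two standard $\ell_1$ methods for high-dimensional regression. Given observations $y=Xw^*+\xi$ with $X\in\mathbb R^{n\times p}$ and a parameter $\lambda\ge0$, they solve

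$$\text{(DS)}\qquad \min_w\ \|w\|_1\quad\text{s.t.}\quad\|X^T(y-Xw)\|_\infty\le\lambda, \tag{1}$$

$$\text{(Lasso)}\qquad \min_w\ \tfrac12\|y-Xw\|^2+\lambda\|w\|_1 . \tag{2}$$

The question of which is more accurate was raised as soon as (1) appeared. Efron et al. (2007) and Meinshausen et al. (2007) reported experiments that mostly favored the Lasso. In reply, Candès and Tao (2007b) pointed to the adaptivity guarantees of the selector.

Later theory showed that the two methods are similar, without ranking them. Bickel et al. (2009) proved parallel oracle inequalities, but upper bounds that agree up to constants cannot decide the question. James et al. (2009) gave conditions on $X$ under which the solutions coincide. Dicker and Lin (2013) found the limit law of the selector when $p$ is fixed.

The exact error of the Lasso is known when $X$ is Gaussian and $p/n$ converges (Bayati and Montanari, 2012). In this regime Celentano and Montanari (2022) also proved lower bounds for least squares with convex penalties. Those bounds do not apply to (1), which is not a penalized least squares problem.

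In this paper, we prove that in this regime the Lasso wins for every signal. For some deterministic $\lambda_*>0$ and $\Delta>0$, with probability tending to one,

$$\frac1p\|\hat w^{\rm Lasso}_{\lambda_*}-w^*\|^2+\Delta\ \le\ \inf_{\lambda\ge0}\ \frac1p\|\hat w^{\rm DS}_\lambda-w^*\|^2$$

(Theorem 3). The signal may be sparse or dense, and weak or strong. The selector may even be tuned with knowledge of $w^*$. A comparison of worst-case risks would leave open that the selector is preferable for some signals, and our result excludes this.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $[x]_d$ for the point of $[-d,d]$ nearest to $x$, and $\eta(x;d)=x-[x]_d$ for soft thresholding. Rows of matrices are treated as column vectors.

## 2 SADDLE-POINT FORMULATION

### 2.1 The Model and the Best Lasso

We make the following assumptions throughout.

- $p/n\to\kappa\in(0,\infty)$, and the entries of $X$ are i.i.d. $\mathcal N(0,1/n)$.
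- $\xi\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma>0$.
- $w^*$ is deterministic. The empirical law of its entries converges, weakly and in second moment, to the law of a variable $B$ with $0<\mathbb EB^2<\infty$.

The loss is $\mathrm{err}(w)=\|w-w^*\|^2/p$, which is proportional to the excess prediction error on a new sample. For a standard normal $N$ independent of $B$, define

$$r(\tau,\theta)=\mathbb E\big(\eta(B+\tau N;\theta)-B\big)^2,\qquad r_*(\tau)=\inf_{\theta\ge0}r(\tau,\theta).$$

The next lemma collects standard properties of soft thresholding (cf. Donoho and Johnstone, 1994; Mousavi et al., 2018). A proof is in the appendix.

**Lemma 1.** *Let $\tau>0$.*

*(a) The function $r(\tau,\cdot)$ is real analytic and nonconstant on $(0,\infty)$. It attains its infimum there, and $r_*(\tau)<\min\{\tau^2,\mathbb EB^2\}$.*

*(b) Every minimizer $\theta$ satisfies $\tau^2\,\mathbb P(|B+\tau N|>\theta)\le r_*(\tau)$.*

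*(c) The function $\Xi(\tau)=(\sigma^2+\kappa r_*(\tau))/\tau^2$ is continuous and decreases strictly from $\infty$ to $0$.*

Let $\tau_*$ solve $\Xi(\tau_*)=1$ and put $R_*=r_*(\tau_*)$. Then $\tau_*^2=\sigma^2+\kappa R_*$ and $R_*<\mathbb EB^2$.

We use the following result of Bayati and Montanari (2012). Suppose that $\tau,\theta>0$ satisfy

$$\tau^2=\sigma^2+\kappa r(\tau,\theta),\qquad \lambda:=\theta\big(1-\kappa\,\mathbb P(|B+\tau N|>\theta)\big)>0 .$$

Then the loss of the Lasso with parameter $\lambda$ converges to $r(\tau,\theta)$ in probability.

Take $\tau=\tau_*$ and a minimizing $\theta$. The resulting parameter $\lambda_*$ is positive by Lemma 1(b), since $\kappa R_*<\tau_*^2$. Hence

$$\mathrm{err}(\hat w^{\rm Lasso}_{\lambda_*})\to R_*\quad\text{in probability}. \tag{3}$$

### 2.2 Reformulation

By linear programming duality, every solution $\hat w$ of (1) belongs to a saddle point $(\hat w,\hat v)$ of

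$$L_0(w,v)=\langle y-Xw,Xv\rangle+\|w\|_1-\lambda\|v\|_1 .$$

This function has no curvature, so we perturb it. For $\epsilon\in[0,1]$ let $\psi_\epsilon(x)=\sqrt{x^2+\epsilon^4}$. For $\epsilon>0$ it satisfies

$$|x|\le\psi_\epsilon(x)\le|x|+\epsilon^2,\qquad|\psi_\epsilon'|\le1,\qquad x\psi_\epsilon'(x)\ge|x|-\epsilon^2. \tag{4}$$

Define

$$L_\epsilon(w,v)=\langle y-Xw,Xv\rangle+\sum_j\psi_\epsilon(w_j)+\frac\epsilon2\|w-w^*\|^2-\lambda\sum_j\psi_\epsilon(v_j)-\frac{\epsilon^2}2\|v\|^2 .$$

For $\epsilon>0$ this function has a unique saddle point $(w_\epsilon,v_\epsilon)$. It serves only as a proof device. Centering the quadratic term at $w^*$ gives the one-sided comparison that we need.

**Lemma 2.** *For every saddle point $(\hat w,\hat v)$ of $L_0$ and every $\epsilon\in(0,1]$,*

$$\mathrm{err}(w_\epsilon)\le\mathrm{err}(\hat w)+\epsilon\,\big(2+2\lambda+\|\hat v\|^2/p\big).$$

*Proof.* From $L_\epsilon(w_\epsilon,\hat v)\le L_\epsilon(\hat w,v_\epsilon)$ and (4),

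$$L_0(w_\epsilon,\hat v)+\frac\epsilon2\|w_\epsilon-w^*\|^2-\lambda\epsilon^2p-\frac{\epsilon^2}2\|\hat v\|^2\le L_0(\hat w,v_\epsilon)+\epsilon^2p+\frac\epsilon2\|\hat w-w^*\|^2 .$$

Now use $L_0(\hat w,v_\epsilon)\le L_0(w_\epsilon,\hat v)$. ∎

### 2.3 Related Works

Lee et al. (2016) used the formulation $L_0$, with general norms, to design a primal-dual solver. In it, $X$ multiplies both the minimizing and the maximizing variable. The convex Gaussian min-max theorem (Thrampoulidis et al., 2015) requires an objective that is linear in $X$, so it does not apply directly.

We use approximate message passing instead (Donoho et al., 2009), following the strategy of Bayati and Montanari (2012). Starting the iteration at a fixed point of its state evolution, and proving convergence through two-time covariances, are ideas from Bolthausen (2014) and Donoho and Montanari (2016). Loureiro et al. (2021) used matrix-valued iterations for convex minimization. Section 3 adapts these techniques to a saddle point.

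The main new ingredient is Theorem 2. Part of its proof resembles the classical positive-part argument for shrinkage estimators. That argument alone does not suffice, because our thresholds are random and correlated with the noise.

## 3 MESSAGE PASSING

For $x\in\mathbb R^2$ and $b\in\mathbb R$, let

$$\mathcal A(x;b)=\begin{pmatrix}\psi_\epsilon'(b+x_1)+\epsilon x_1\\ \lambda\psi'_\epsilon(x_2)+\epsilon^2x_2\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

The $p\times2$ matrix $[\,w_\epsilon-w^*,\ v_\epsilon\,]$ is the zero of the operator $\mathcal T$ whose rows are

$$\mathcal T(\boldsymbol\Theta)_j=\mathcal A(\boldsymbol\Theta_j;w_j^*)-J\big(X^T(X\boldsymbol\Theta-\xi e_1^T)\big)_j . \tag{5}$$

The linear part of the second term is skew-symmetric, so $\mathcal T$ is $\epsilon^2$-strongly monotone. In the limit, the design is replaced by a Gaussian vector in $\mathbb R^2$ and by matrices

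$$Q=\begin{pmatrix}a&-m\\ m&c\end{pmatrix},\qquad M=JQ=\begin{pmatrix}m&c\\-a&m\end{pmatrix}. \tag{6}$$

**Theorem 1.** *Fix $\epsilon\in(0,1]$ and $\lambda\ge0$. There exist $a,c\ge0$, $m\in(0,1]$ and $\Sigma\succ0$ with the following properties. Let $Z\sim\mathcal N(0,\Sigma)$ be independent of $B$, and let $\Theta=(H,V)^T$ be the unique solution of*

$$\mathcal A(\Theta;B)=Q(Z-\Theta). \tag{7}$$

*Then*

$$\Sigma=\sigma^2e_1e_1^T+\kappa\,\mathbb E\,\Theta\Theta^T,\qquad \kappa\,\mathbb E\,\Theta Z^T=(I-M)\Sigma . \tag{8}$$

*Moreover, $\mathrm{err}(w_\epsilon)\to\mathbb EH^2$ and $\|v_\epsilon\|^2/p\to\mathbb EV^2$ in probability.*

The proof is in the appendix. As $\epsilon\to0$, and apart from degenerate cases treated there, equation (7) becomes a pair of coupled thresholding rules for $W=B+H$ and $V$:

$$\begin{aligned}W&=B+Z_1-\gamma t-\ell s, &\qquad t&\in\partial|W|,\\ V&=Z_2+\mu t-\nu s,& s&\in\partial|V| .\end{aligned} \tag{9}$$

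The Lasso corresponds to the first line with $\ell=0$.

## 4 COMPARISON WITH THE LASSO

### 4.1 A Two-Dimensional Gaussian Inequality

When $Z_1$ and $Z_2$ are positively correlated, the term $-\ell s$ in (9) cancels part of the noise. For general parameters, $W$ can then have smaller error than every soft thresholding rule, so a direct comparison fails. The comparison is restored by subtracting the right multiple of the dual variable.

**Theorem 2.** *Let $(Z_1,Z_2)$ be a nondegenerate centered Gaussian vector independent of $B$, and let $(W,V,t,s)$ solve (9) with $\gamma,\ell,\mu,\nu>0$. Put*

$$\rho_0=\frac{\mathrm{Cov}(Z_1,Z_2)}{\mathrm{Var}\,Z_2},\quad\rho=\min\Big\{(\rho_0)_+,\frac\ell\nu\Big\},\quad\tau^2=\mathrm{Var}\,Z_1,\quad\tilde\tau^2=\mathrm{Var}(Z_1-\rho Z_2).$$

*Then $\tilde\tau\le\tau$ and*

$$\frac{\mathbb E(W-B-\rho V)^2}{\tilde\tau^2}>\frac{r_*(\tau)}{\tau^2}. \tag{10}$$

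The proof is in the appendix. It bounds the left side by an average of soft thresholding risks, with weights that do not depend on the law of $B$.

Inequality (10) suffices because (8) constrains every linear combination of $H$ and $V$. In particular it gives $\tilde\tau^2=\sigma^2+\kappa\,\mathbb E(H-\rho V)^2$. Together with (10), this forces $\Xi(\tau)<1$, that is, $\tau>\tau_*$.

### 4.2 Dominance

Let $\mathcal D$ be the set of all solutions of (1) over all $\lambda\ge0$.

**Theorem 3.** *There exists $\Delta>0$, depending only on $\kappa$, $\sigma$ and the law of $B$, such that*

$$\mathbb P\Big(\inf_{\hat w\in\mathcal D}\mathrm{err}(\hat w)\ \ge\ \mathrm{err}(\hat w^{\rm Lasso}_{\lambda_*})+\Delta\Big)\to1 .$$

The proof, given in the appendix, combines Lemma 2 with Theorems 1 and 2. Since the infimum is inside the probability, the theorem covers every data-dependent tuning rule and every way of breaking ties in (1). It also gives a statement that does not refer to a limiting distribution.

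**Corollary 1.** *Fix $c_1,c_2>0$. Uniformly over signals with $\|w^*\|^2\ge c_1p$ and $\|w^*\|_4^4\le c_2p$, with probability tending to one, some Lasso solution is strictly closer to $w^*$ than every element of $\mathcal D$.*

*Proof.* Suppose that the probability stays bounded away from one along a sequence of such signals. By the fourth moment bound, a subsequence satisfies the assumptions of Section 2.1 with $\mathbb EB^2\ge c_1$. This contradicts Theorem 3. ∎

## 5 CONCLUSION

We showed that, under i.i.d. Gaussian design in the proportional regime, the optimally tuned Lasso is strictly more accurate than the Dantzig selector for every nonzero signal distribution. The margin $\Delta$ comes from a compactness argument and is not explicit. The proof uses the isotropy of the design and the form of the $\ell_1$-norm, and we make no claim for correlated designs or other norms.

## References

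M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 58, 2012.

R. Berthier, A. Montanari, and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 9, 2020.

P. Bickel, Y. Ritov, and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37, 2009.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.

E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, 35, 2007a. Rejoinder, same volume, 2007b.

M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 50, 2022.

L. Dicker and X. Lin. Parallelism, uniqueness, and large-sample asymptotics for the Dantzig selector. *Canad. J. Statist.*, 41, 2013.

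D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

D. Donoho, A. Maleki, and A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 106, 2009.

D. Donoho and A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Relat. Fields*, 166, 2016.

B. Efron, T. Hastie, and R. Tibshirani. Discussion: The Dantzig selector. *Ann. Statist.*, 35:2358–2364, 2007.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

C. Gerbelot and R. Berthier. Graph-based approximate message passing iterations. *Inf. Inference*, 12, 2023.

G. James, P. Radchenko, and J. Lv. DASSO: connections between the Dantzig selector and lasso. *J. R. Stat. Soc. B*, 71, 2009.

A. Javanmard and A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference*, 2, 2013.

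S. Lee, D. Brzyski, and M. Bogdan. Fast saddle-point algorithm for generalized Dantzig selector and FDR control with the ordered $\ell_1$-norm. *AISTATS*, 2016.

B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborová. Learning Gaussian mixtures with generalized linear models: precise asymptotics in high-dimensions. *NeurIPS*, 2021.

N. Meinshausen, G. Rocha, and B. Yu. Discussion: A tale of three cousins: Lasso, L2Boosting and Dantzig. *Ann. Statist.*, 35:2373–2384, 2007.

A. Mousavi, A. Maleki, and R. Baraniuk. Consistent parameter estimation for LASSO and approximate message passing. *Ann. Statist.*, 46, 2018.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B*, 58, 1996.

## Appendix

### Proof of Lemma 1

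Let $Y=B+\tau N$, with real analytic density $f$, and let $H=\eta(Y;\theta)-B$. Write $r_b$ for the risk when $B=b$. Differentiation gives

$$\partial_\theta r=-2\,\mathbb E[H\,\mathrm{sign}(Y);|Y|>\theta]=2\theta\,\mathbb P(|Y|>\theta)-2\tau^2\big(f(\theta)+f(-\theta)\big),$$

$$\partial_br_b=2b\,\mathbb P(|b+\tau N|\le\theta).$$

(a) The first formula shows analyticity and $\partial_\theta r(\tau,0)<0$, while $r(\tau,0)=\tau^2$. The second formula and $\mathbb P(|b+\tau N|\le\theta)\le\mathbb P(\tau|N|\le\theta)$ give

$$r(\tau,\theta)\le\mathbb EB^2-\mathbb EB^2\cdot\mathbb P(\tau|N|>\theta)+\mathbb E(\tau|N|-\theta)_+^2 .$$

The last term is $o(\mathbb P(\tau|N|>\theta))$ as $\theta\to\infty$, so $r(\tau,\theta)<\mathbb EB^2$ for large $\theta$. Since $r(\tau,\theta)\to\mathbb EB^2$, the infimum is attained in $(0,\infty)$.

(b) By Stein's lemma and $\partial_\theta r=0$,

$$\tau^2\,\mathbb P(|Y|>\theta)=\mathbb E[\tau NH]=r(\tau,\theta)-\mathbb E[BY;|Y|\le\theta].$$

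The last expectation is nonnegative conditionally on $B$.

(c) We have $r(\tau,\tau\theta)/\tau^2=\mathbb E\,r_{B/\tau}(1,\theta)$. Also $0\le r_b-r_{b'}\le b^2-b'^2$ whenever $|b|\ge|b'|$. Hence $r_*(\tau)/\tau^2$ is continuous and nonincreasing. The claim follows from $\sigma>0$ and $r_*\le\mathbb EB^2$. ∎

### Proof of Theorem 1

The matrix $M^TQ=Q^TJ^TQ$ is skew-symmetric. Therefore every symmetric matrix $S$ satisfies

$$\mathrm{tr}\big(QS(I-M)^T\big)=\mathrm{tr}(QS)=aS_{11}+cS_{22}. \tag{11}$$

**Step 1: a fixed point.** For $(\mu,\gamma,\alpha)\in[1,1+\kappa\epsilon^{-4}]\times[0,\kappa\epsilon^{-2}]^2$, define $M$ and $Q$ by

$$M^{-1}=\begin{pmatrix}\mu&-\gamma\\ \alpha&\mu\end{pmatrix},\qquad\text{that is,}\qquad(m,c,a)=\frac{(\mu,\gamma,\alpha)}{\mu^2+\alpha\gamma}. \tag{12}$$

Then $0<m\le1$, $c\ge0$ and $0\le a\le\kappa\epsilon^{-2}$.

The map $\mathcal A(\cdot;b)+Q$ is Lipschitz and $\epsilon^2$-strongly monotone, so (7) has a unique solution $\Theta=\Gamma(Z;B)$. The function $\Gamma$ is continuous in the parameters and Lipschitz in $(z,b)$, uniformly over the parameters. Its Jacobian in $z$ is $(\Lambda+Q)^{-1}Q$, where $\Lambda=\mathrm{diag}(\Lambda_1,\Lambda_2)\succeq\epsilon^2I$ is the Jacobian of $\mathcal A$ at the solution.

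Let $\Sigma\succeq0$ with $\mathrm{tr}\,\Sigma\le L$, where $L$ is chosen below. Put

$$\Omega=(a+\Lambda_1)(c+\Lambda_2)+m^2,\qquad S=\sigma^2e_1e_1^T+\kappa\,\mathbb E\,\Theta\Theta^T .$$

The map

$$(\mu,\gamma,\alpha,\Sigma)\mapsto\Big(1+\kappa\,\mathbb E\frac m\Omega,\ \ \kappa\,\mathbb E\frac{c+\Lambda_2}\Omega,\ \ \kappa\,\mathbb E\frac{a+\Lambda_1}\Omega,\ \ \min\Big\{1,\frac L{\mathrm{tr}\,S}\Big\}S\Big)$$

is continuous by dominated convergence and preserves its compact convex domain. By Brouwer's theorem it has a fixed point.

At the fixed point, the first three coordinates say that $M^{-1}=I-\kappa\,\mathbb E(\Lambda+Q)^{-1}J$. Multiply on the right by $M$ and use $JM=-Q$ to get

$$\kappa\,\mathbb E\,\partial_z\Gamma(Z;B)=I-M. \tag{13}$$

Stein's lemma now gives the second equation in (8). By (7), (11) and $\Sigma\preceq S$,

$$\kappa\,\mathbb E\langle\Theta,\mathcal A(\Theta;B)\rangle=\mathrm{tr}(Q\Sigma)-\kappa\,\mathrm{tr}\big(Q\,\mathbb E\,\Theta\Theta^T\big)\le a\sigma^2 .$$

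Since $\langle x,\mathcal A(x;b)\rangle\ge\epsilon^2\|x\|^2-\|x\|$, this bounds $\mathrm{tr}\,S$ independently of $L$. For large $L$ we therefore have $\Sigma=S$, which is the first equation in (8).

Suppose that $\Sigma_{22}=0$. Then $V=Z_2=0$, and (7) gives $H=Z_1$ and $\psi'_\epsilon(B+Z_1)+\epsilon Z_1=0$ almost surely. This is impossible because $\mathrm{Var}\,Z_1\ge\sigma^2$. So $\Sigma_{22}>0$, and $\Sigma\succeq\sigma^2e_1e_1^T$ implies $\Sigma\succ0$.

**Step 2: the iteration.** Let $\mathbf Z^0\in\mathbb R^{p\times2}$ have i.i.d. $\mathcal N(0,\Sigma)$ rows, independent of $(X,\xi)$. Set $\mathbf R^{-1}=0$ and iterate

$$\boldsymbol\Theta^k_j=\Gamma(\mathbf Z^k_j;w^*_j),\qquad\mathbf R^k=X\boldsymbol\Theta^k-\xi e_1^T+\mathbf R^{k-1}(I-M)^T,\qquad\mathbf Z^{k+1}=\boldsymbol\Theta^k-X^T\mathbf R^k .$$

By (13), this is approximate message passing with a Lipschitz denoiser and its Onsager correction. We apply the matrix-valued state evolution theorem (Javanmard and Montanari, 2013; Berthier et al., 2020; Gerbelot and Berthier, 2023). For each fixed $k$, it states that averages over $j$ of pseudo-Lipschitz functions of order two of $(w_j^*,\mathbf Z_j^0,\dots,\mathbf Z_j^k)$ converge in probability to their expectations under $(B,Z^0,\dots,Z^k)$. Here the $Z^k$ are jointly centered Gaussian and independent of $B$, and

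$$\mathbb E\,Z^{k+1}(Z^{l+1})^T=\sigma^2e_1e_1^T+\kappa\,\mathbb E\,\Theta^k(\Theta^l)^T,\qquad\Theta^k=\Gamma(Z^k;B).$$

By (8), every $Z^k$ has covariance $\Sigma$, so the correction $I-M$ is the right one at every step.

**Step 3: convergence.** Write $\delta Z^k=Z^{k+1}-Z^k$, and similarly for the other sequences. Let $S_k=\mathrm{Cov}(\delta Z^k)$. State evolution and Stein's lemma give

$$\kappa\,\mathbb E\,\delta\Theta^k(\delta\Theta^k)^T=S_{k+1},\qquad\kappa\,\mathbb E\,\delta\Theta^k(\delta Z^k)^T=(I-M)S_k .$$

By the strong monotonicity of $\mathcal A$, (7) and (11),

$$\epsilon^2\,\mathrm{tr}\,S_{k+1}\le\kappa\,\mathbb E\langle\delta\Theta^k,Q(\delta Z^k-\delta\Theta^k)\rangle=\mathrm{tr}(QS_k)-\mathrm{tr}(QS_{k+1}).$$

Since $\mathrm{tr}(QS_k)\ge0$, summing over $k$ shows that $S_k\to0$.

Substituting $X^T\mathbf R^k=\boldsymbol\Theta^k-\mathbf Z^{k+1}$ and (7) into (5) gives, for $k\ge1$,

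$$\mathcal T(\boldsymbol\Theta^k)_j=J\big((M-I)\,\delta\boldsymbol\Theta_j^{k-1}+\delta\mathbf Z_j^k\big).$$

Thus $\|\mathcal T(\boldsymbol\Theta^k)\|^2/p$ converges in probability to a constant that tends to zero with $k$. By strong monotonicity, $\boldsymbol\Theta^k$ lies within $\epsilon^{-2}\|\mathcal T(\boldsymbol\Theta^k)\|$ of $[w_\epsilon-w^*,v_\epsilon]$. Each $\Theta^k$ has the law of $\Theta$, so the two limits follow. ∎

### A Gaussian Comparison Lemma

**Lemma 3.** *Let $G_1,G_2$ be jointly Gaussian with unit variances, correlation $\chi\in(0,1)$, and means $u,u'$ satisfying $0\le u'\le\chi u$. Then, for all $d,b>0$,*

$$\mathbb P\big(|G_2+[G_1-G_2]_d|<b\big)\ge\mathbb P(|G_1|<b).$$

*Proof.* The variables $G_\pm=(G_1\pm G_2)/2$ are independent, with means $m_\pm=(u\pm u')/2$ and variances $v_\pm=(1\pm\chi)/2$. The hypothesis gives $m_-/v_-\ge m_+/v_+\ge0$. We have

$$G_1=G_++G_-,\qquad G_2+[G_1-G_2]_d=G_++j(G_-),$$

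where $j(x)=[2x]_d-x$ is odd and $|j(x)|\le|x|$.

Condition on $|G_-|=q$. The two signs of $G_-$ then have probabilities proportional to $e^{\pm\omega}$, where $\omega=qm_-/v_-$. Define

$$h(x)=\mathbb P(|x+\sqrt{v_+}N|<b),\qquad F(x)=e^\omega h(m_++x)+e^{-\omega}h(m_+-x).$$

We must show that $F(j(q))\ge F(q)$.

The function $h$ is even and decreasing in $|x|$, so $F(-x)\ge F(x)$ for $x\ge0$. Moreover, $-h'(x)$ is a positive constant times $e^{-x^2/(2v_+)}\sinh(bx/v_+)$. Hence $-F'(x)$ has the sign of

$$e^{\omega-xm_+/v_+}\sinh\frac{b(m_++x)}{v_+}-e^{-(\omega-xm_+/v_+)}\sinh\frac{b(m_+-x)}{v_+}.$$

For $0\le x\le q$ we have $\omega\ge xm_+/v_+$, so this expression is nonnegative. Therefore $F(j(q))\ge F(|j(q)|)\ge F(q)$. ∎

### Proof of Theorem 2

The bound $\tilde\tau\le\tau$ holds because $\rho$ lies between $0$ and $\rho_0$. By scaling, assume $\tau=1$. Write $Y=B+Z_1$.

The second line of (9) gives $s=[(Z_2+\mu t)/\nu]_1$. The first line then reads

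$$Y=W+q(t,Z_2),\qquad q(x,z):=\gamma x+\ell\,[(z+\mu x)/\nu]_1,$$

where $q$ is strictly increasing in $x\in\mathbb R$. Now $t>-1$ implies $W\ge0$, and $t<1$ implies $W\le0$. It follows that

$$t>x\iff Y>q(x,Z_2)\qquad\text{for }x\in[-1,1). \tag{14}$$

With $\theta(z)=q(1,z)$, we also obtain

$$W=\big(Y-\theta(Z_2)\big)_+-\big(-Y-\theta(-Z_2)\big)_+ , \tag{15}$$

where at most one term is nonzero. The function $\theta$ is nondecreasing from $\gamma-\ell$ to $\gamma+\ell$.

The solution of (9) is thus unique and odd in $(Y,Z_2)$. Both sides of (10) are unchanged if $B$ is multiplied by an independent random sign, so we assume that $B$ is symmetric.

#### Case 1: $\rho_0\le0$

Here $\rho=0$. Use (15), the identity $(W-B)^2=(W_+-B)^2+(W_-+B)^2-B^2$, and the symmetry of $(Z_1,Z_2)$. They give

$$\mathbb E(W-B)^2=\mathbb E\,\Psi\big(Z_1-\theta(Z_2)\big),\qquad\Psi(x)=\begin{cases}\mathbb E\min\{x^2,B^2\},&x\le0,\\ x^2+\mathbb E(x^2-B^2)_+,&x\ge0.\end{cases}$$

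In the same way, $r(1,\vartheta)=\mathbb E\Psi(Z_1-\vartheta)$ for constants $\vartheta\ge0$. Since $\Psi(x)\ge\Psi(-x)$ for $x\ge0$, we have $\mathbb E\Psi(Z_1-\vartheta)\ge r(1,|\vartheta|)$ for all real $\vartheta$.

Write $Z_2=\zeta-\omega Z_1$, with $\omega\ge0$ and $\zeta$ independent of $Z_1$. Given $\zeta$, the function $x\mapsto x-\theta(\zeta-\omega x)$ increases with slope at least one. Let $\vartheta(\zeta)$ be its zero. Since $\Psi$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$,

$$\mathbb E(W-B)^2\ge\mathbb E\,\Psi\big(Z_1-\vartheta(\zeta)\big)\ge\mathbb E\,r\big(1,|\vartheta(\zeta)|\big).$$

The function $\vartheta$ is continuous with range $[\gamma-\ell,\gamma+\ell]$. By Lemma 1(a), $r(1,\cdot)$ is constant on no interval. The right side therefore strictly exceeds $r_*(1)$.

#### Case 2: $\rho_0>0$

Put

$$\gamma'=\gamma+\rho\mu,\qquad\ell'=\ell-\rho\nu\ge0,\qquad N=(Z_1-\rho Z_2)/\tilde\tau .$$

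Then $N$ is standard normal and

$$W-B-\rho V=\tilde\tau N-K,\qquad K:=\gamma't+\ell'\,[(Z_2+\mu t)/\nu]_1 .$$

Let $\bar K=\gamma'+\ell'[(Z_2+\mu)/\nu]_1$, so that $K\le\bar K$. By the choice of $\rho$, either $\ell'=0$, or $\rho=\rho_0$ and $N$ is independent of $Z_2$. In both cases $\bar K$ is independent of $(B,N)$.

**Step 1: reduction to level sets.** By symmetry and Fubini's theorem,

$$\mathbb E(N-K/\tilde\tau)^2=1+4\int_0^\infty\mathbb E[u-N;\ K>\tilde\tau u]\,du .$$

The same computation with $[B+N]_\vartheta$ in place of $K/\tilde\tau$ gives

$$r(1,\vartheta)=1+4\int_0^\vartheta g(u)\,du,\qquad g(u):=\mathbb E[u-N;\ B+N>u].$$

Fix $u>0$, and put $k=\tilde\tau u$ and $E=\{\bar K>k\}$. We will show that

$$\mathbb E[u-N;\ K>k]>\mathbb P(E)\,g(u)\qquad\text{if }k<\gamma'+\ell'\text{ and }k\ne\gamma'-\ell'. \tag{16}$$

Both sides vanish when $k\ge\gamma'+\ell'$. Integrating over $u$ then gives

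$$\mathbb E(N-K/\tilde\tau)^2>\mathbb E\,r\big(1,(\bar K/\tilde\tau)_+\big)\ge r_*(1),$$

which is (10).

**Step 2: the shape of a level set.** Let $t_k\in\mathbb R$ and $s_k$ be the functions of $Z_2$ determined by

$$\gamma't_k+\ell's_k=k,\qquad s_k=[(Z_2+\mu t_k)/\nu]_1 .$$

Then $K>k$ if and only if $t>t_k$, and $E=\{t_k<1\}$. Define

$$T=q(t_k,Z_2)-Z_1,\qquad S=E\cap\{B>T\}.$$

By (14), $\{K>k\}$ is the disjoint union of $S$ and $\{t_k<-1,\ B\le T\}$. The latter event is empty if $\ell'=0$. Otherwise, given $(B,Z_2)$, it is empty or a lower half-line in $N$, on which $u-N$ has positive integral. Hence

$$\mathbb E[u-N;\ K>k]\ge\mathbb E[u-N;\ S]. \tag{17}$$

To compute $T$, put

$$u'=\frac{\gamma k}{\gamma'},\qquad d=\ell-\frac{\gamma\ell'}{\gamma'}=\rho\Big(\nu+\frac{\mu\ell'}{\gamma'}\Big)>0 .$$

Eliminating $t_k$ gives $q(t_k,Z_2)=u'+ds_k$ and $ds_k=[\rho Z_2+k-u']_d$. Therefore

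$$T=G_2+[\tilde\tau G_1-G_2]_d,\qquad\text{where }G_1=u-N,\quad G_2=u'-Z_1 . \tag{18}$$

**Step 3: a stochastic comparison.** We claim that, for every $b>0$,

$$\mathbb P(|T|<b\mid E)\ge\mathbb P(|G_1|<b). \tag{19}$$

*Suppose first that $k<\gamma'-\ell'$.* Then $E$ is the whole space. By (18), $T$ is the projection of $\tilde\tau G_1$ onto $[G_2-d,G_2+d]$. Moving a point toward zero cannot increase the absolute value of its projection onto an interval, so

$$|T|\le|G_2+[G_1-G_2]_d| .$$

Since $0<\rho\le\rho_0$, we have $\mathrm{Cov}(Z_1-\rho Z_2,Z_1)\ge\tilde\tau^2$. The correlation $\chi$ of $G_1$ and $G_2$ thus lies in $[\tilde\tau,1)$, and $0\le u'\le k\le\chi u$. Lemma 3 gives (19).

*Suppose next that $\gamma'-\ell'<k<\gamma'+\ell'$.* Then $\ell'>0$, so $N$ is independent of $Z_2$. Also $E=\{Z_2>z_0\}$, where $z_0$ is the point at which $t_k=1$. At that point $|s_k|<1$, which means

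$$|\rho z_0+k-u'|<d .$$

On $E$, formula (18) therefore becomes

$$T=U-\tilde\tau N,\qquad U=k-(\rho Z_2+k-u'-d)_+ .$$

Since $\rho\,(z_0)_+\le u'+d$, we have

$$|U|\le\max\big\{k,\ \rho\,(Z_2-(z_0)_+)_+\big\}.$$

Given $E$, the variable $(Z_2-(z_0)_+)_+$ is stochastically smaller than an unconditioned copy of $|Z_2|$. For $z_0\ge0$ this holds because the Gaussian hazard rate is increasing. For $z_0<0$ it holds because $\mathbb P(E)\ge1/2$.

Let $h(x)=\mathbb P(|x-\tilde\tau N|<b)$. This function is even and decreasing in $|x|$, so $h(\max\{k,x\})\ge h(k)h(x)/h(0)$ for $x\ge0$. Moreover, $\rho Z_2-\tilde\tau N$ is standard normal. Consequently

$$\mathbb P(|T|<b\mid E)\ge\frac{h(k)}{h(0)}\,\mathbb E\,h(\rho Z_2)=\frac{\mathbb P(|G_1|<b/\tilde\tau)}{\mathbb P(|N|<b/\tilde\tau)}\,\mathbb P(|N|<b).$$

The density ratio of $|G_1|$ to $|N|$ is $e^{-u^2/2}\cosh(ux)$, which increases in $x$. The ratio of their distribution functions therefore increases too. Since $b/\tilde\tau\ge b$, (19) follows.

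**Step 4: proof of (16).** Split $u-N=(G_1-B)+B$. The variable $B$ is symmetric and independent of $(Z_1,Z_2)$, so (19) gives

$$\mathbb E[B;S]\ge\tfrac12\,\mathbb E\big[|B|;\,E,\,|T|<|B|\big]\ge\tfrac12\,\mathbb P(E)\,\mathbb E\big[|B|;\,|G_1|<|B|\big]=\mathbb P(E)\,\mathbb E[B;\,B>G_1].$$

Among subsets of $E$, the integral of $G_1-B$ is minimized by $E\cap\{B>G_1\}$, uniquely up to null sets. The event $S$ differs from this minimizer with positive probability. Indeed, for all large $Z_2$ the event $E$ holds and $T=G_2+d$. Given $B$, the two events are there bounded by distinct lines in the $(Z_1,Z_2)$-plane, because $\rho>0$. Since $E$ is independent of $(B,N)$, we obtain

$$\mathbb E[G_1-B;S]>\mathbb P(E)\,\mathbb E[G_1-B;\,B>G_1].$$

Adding the last two displays and using (17) proves (16). ∎

### A Bound on the Dual Variable

We use standard facts on Gaussian matrices (Foucart and Rauhut, 2013, Chapters 6 and 9). For some constant $C$, the following hold on an event $\mathcal G$ of probability tending to one:

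- $\|X\|_{\rm op}\le C$ and $\|\xi\|^2+\|y\|^2\le Cp$.
- If $\kappa\ne1$, the smallest nonzero singular value of $X$ is at least $1/C$.
- For all $v\in\mathbb R^p$,

$$\|v\|\le C\big(\|Xv\|+\|v\|_1/\sqrt p\big). \tag{20}$$

The last fact follows from the restricted isometry property of order proportional to $p$.

Let $\mathcal I=[\lambda_0,\lambda_1]$, where $\lambda_0=0$ if $\kappa\ne1$, and $\lambda_0>0$ if $\kappa=1$.

**Lemma 4.** *For each $C_0$ there is a $C_1$ such that the following holds on $\mathcal G$, for all $\epsilon\in[0,1]$ and $\lambda\in\mathcal I$. If $w$ belongs to a saddle point of $L_\epsilon$ and $\mathrm{err}(w)\le C_0$, then $w$ belongs to a saddle point $(w,v)$ with $\|v\|^2\le C_1p$.*

*Proof.* Constants below may depend on $C_0$ and $\mathcal I$. Optimality in $w$ gives $\|X^TXv\|\le\sqrt p+\|w-w^*\|\le C\sqrt p$.

Suppose that $\kappa\ne1$. The projection $v^\circ$ of $v$ onto the row space of $X$ satisfies $Xv^\circ=Xv$, $\|v^\circ\|\le\|v\|$ and $\|v^\circ\|\le C\sqrt p$. If $\lambda=0$, we may take $v=v^\circ$. If $\lambda>0$, then $L_\epsilon(w,v)\ge L_\epsilon(w,v^\circ)$ gives $\|v\|_1\le\|v^\circ\|_1+p$, and (20) completes this case.

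Suppose that $\kappa=1$. Optimality in $v$ gives

$$\lambda(\|v\|_1-p)\le\langle Xv,y-Xw\rangle\le C\sqrt p\,\|Xv\| .$$

Also $\|Xv\|^2=\langle v,X^TXv\rangle\le C\sqrt p\,\|v\|$. Since $\lambda\ge\lambda_0$, (20) yields $\|v\|\le C(\sqrt p+p^{1/4}\|v\|^{1/2})$. Hence $\|v\|\le C\sqrt p$. ∎

### Proof of Theorem 3

By (3), it suffices to find $\Delta>0$ such that $\inf_{\mathcal D}\mathrm{err}\ge R_*+2\Delta$ with probability tending to one.

**Step 1: extreme values of $\lambda$.** A solution of (2) is feasible for (1), so $\|\hat w\|_1\le\|y\|^2/(2\lambda)$. For any $A>0$,

$$\|\hat w-w^*\|^2\ge\sum_{j:\,|w^*_j|\le A}(w_j^*)^2-2A\|\hat w\|_1 .$$

Choose $A$ and then $\lambda_1$ large. With probability tending to one, every solution with $\lambda\ge\lambda_1$ then has loss at least $(R_*+\mathbb EB^2)/2>R_*$.

If $\kappa=1$, we also treat small $\lambda$ separately. Let $\Pi$ project onto the right singular vectors of $X$ with singular values in $[\delta,2\delta]$. For small $\delta$, the Marchenko–Pastur law gives $\mathrm{rank}\,\Pi\ge\delta p/2$ with probability tending to one. Since $\xi$ is independent of $X$, we also have $\|\Pi X^T\xi\|\ge\sigma\delta^{3/2}\sqrt p/2$ with probability tending to one. Feasibility in (1) implies

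$$4\delta^2\|\hat w-w^*\|\ge\|\Pi X^T\xi\|-\lambda\sqrt p .$$

For $\lambda\le\lambda_0:=\sigma\delta^{3/2}/4$, the loss is thus at least $\sigma^2/(256\,\delta)$. This exceeds $R_*+1$ when $\delta$ is small.

It remains to consider $\lambda\in\mathcal I$.

**Step 2: reduction to the scalar problem.** Suppose that no $\Delta$ works on $\mathcal I$. Fix an integer $i\ge1$ and let $\epsilon=1/i$. With probability not tending to zero, some solution with $\lambda\in\mathcal I$ has loss at most $R_*+\epsilon$.

Apply Lemma 4 to $L_0$, then Lemma 2, and then Lemma 4 to $L_\epsilon$. At the same $\lambda$, we get

$$\mathrm{err}(w_\epsilon)\le R_*+C\epsilon,\qquad\|v_\epsilon\|^2\le Cp, \tag{21}$$

with $C$ independent of $i$ and $n$.

By the strong monotonicity of (5), changing $\lambda$ by at most $\epsilon^3$ moves $(w_\epsilon,v_\epsilon)$ by at most $\epsilon\sqrt p$. Cover $\mathcal I$ by a finite grid of that mesh. After enlarging $C$, (21) holds at some deterministic grid point $\lambda^{(i)}$ with probability not tending to zero.

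Apply Theorem 1 at $(\epsilon,\lambda^{(i)})$, and mark the resulting objects with the superscript $(i)$. Then

$$\Sigma^{(i)}_{11}\le\tau_*^2+\kappa C/i,\qquad\Sigma^{(i)}_{22}\le\kappa C .$$

Put $W^{(i)}=B+H^{(i)}$, $t^{(i)}=\psi_\epsilon'(W^{(i)})$ and $s^{(i)}=\psi_\epsilon'(V^{(i)})$. Along a subsequence, $\lambda^{(i)}\to\lambda$, $\Sigma^{(i)}\to\Sigma$, and the random variables converge jointly in law to some $(B,Z,W,V,t,s)$.

In the limit, $Z\sim\mathcal N(0,\Sigma)$ is independent of $B$. By (4), $t\in\partial|W|$ and $s\in\partial|V|$. Write $H=W-B$, $\Theta=(H,V)^T$, $Y=B+Z_1$ and $\tau^2=\Sigma_{11}$. The bound above and Fatou's lemma give

$$\tau\le\tau_*,\qquad\Sigma\succeq\sigma^2e_1e_1^T+\kappa\,\mathbb E\,\Theta\Theta^T. \tag{22}$$

Since $\Xi(\tau)\ge1$, it follows that

$$\mathbb EH^2\le(\tau^2-\sigma^2)/\kappa\le r_*(\tau). \tag{23}$$

In particular, $t$ is not almost surely zero. Otherwise $W=0$ and $\mathbb EH^2=\mathbb EB^2>r_*(\tau)$.

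**Step 3: the limit equations.** We first show that $\Sigma_{22}>0$. Omitting superscripts, (8) gives

$$a=\kappa\,\mathbb E\big[V(\Sigma^{-1}Z)_1\big],\qquad c=-\kappa\,\mathbb E\big[H(\Sigma^{-1}Z)_2\big]. \tag{24}$$

Since $(\Sigma^{-1})_{11}\le\sigma^{-2}$, the Cauchy–Schwarz inequality yields $a^{(i)}\le(\kappa\Sigma_{22}^{(i)})^{1/2}/\sigma$. The first coordinate of (7) is

$$t+\epsilon H=a(Z_1-H)-m(Z_2-V),\qquad 0<m\le1 .$$

If $\Sigma_{22}^{(i)}\to0$, this forces $t^{(i)}\to0$ in $L^2$, which we have excluded. So $\Sigma_{22}>0$, and (22) gives $\Sigma\succ0$.

The products $\Theta^{(i)}(Z^{(i)})^T$ are uniformly integrable. By (8), $M^{(i)}$ therefore converges to a matrix $M$ of the form (6), with $m,a,c\ge0$. In the limit,

$$(t,\lambda s)^T=Q(Z-\Theta),\qquad\kappa\,\mathbb E\,\Theta Z^T=(I-M)\Sigma . \tag{25}$$

In particular, (24) holds for the limit.

**Step 4: degenerate cases.** If $W=\eta(Y;\vartheta)$ for a constant $\vartheta\ge0$, then Stein's lemma and (25) give

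$$c=0,\qquad m=1-\kappa\,\mathbb P(|Y|>\vartheta). \tag{26}$$

Suppose that $m=0$. Then $t=a(Y-W)$, and $a>0$ because $t$ is not identically zero. Hence $W=\eta(Y;1/a)$, and (23) shows that $1/a$ minimizes $r(\tau,\cdot)$. By (26) and Lemma 1(b),

$$\tau^2=\kappa\tau^2\,\mathbb P(|Y|>1/a)\le\kappa\,\mathbb EH^2\le\tau^2-\sigma^2,$$

a contradiction.

So $m>0$ and $M$ is invertible. Write $M^{-1}$ as in (12). Then (25) becomes (9), with $\mu>0$, $\gamma\ge0$, $\ell=\lambda\mu$ and $\nu=\lambda\alpha\ge0$.

Suppose that $\lambda=0$. Then $W=\eta(Y;\gamma)$, so (26) gives $c=0$ and hence $\gamma=0$. It follows that $\mathbb EH^2=\tau^2>r_*(\tau)$, contrary to (23). Thus $\lambda>0$ and $\ell>0$.

Next we show that $\gamma,\nu>0$. Formula (15) holds almost surely even if $\gamma$ or $\nu$ vanishes, reading $[x/0]_1$ as $\mathrm{sign}(x)$. Indeed, $W\ge Y-\theta(Z_2)$ almost surely, with equality when $W>0$, and the negative part is symmetric.

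Given $(B,Z_1)$, the variable $W$ is therefore nonincreasing in $Z_2$, and nonconstant when $Y>\gamma+\ell$. Also $(\Sigma^{-1}Z)_2$ is a positive multiple of $Z_2-\mathbb E[Z_2\mid Z_1]$. So (24) gives $c>0$, and hence $\gamma>0$.

The same argument applied to the second line of (9) gives

$$V=\big(Z_2-\tilde\theta(-Y)\big)_+-\big(-Z_2-\tilde\theta(Y)\big)_+,\qquad\tilde\theta(x)=\nu+\mu\,[(x+\ell)/\gamma]_1 .$$

Given $(B,Z_2)$, this is nondecreasing in $Z_1$, and nonconstant when $Z_2>\nu+\mu$. So (24) gives $a>0$, and hence $\nu>0$.

**Step 5: the contradiction.** All hypotheses of Theorem 2 now hold. Apply (22) to the vector $(1,-\rho)^T$ and use (10):

$$\tilde\tau^2\ge\sigma^2+\kappa\,\mathbb E(H-\rho V)^2>\sigma^2+\kappa\,\tilde\tau^2\,\frac{r_*(\tau)}{\tau^2}.$$

Dividing by $\tilde\tau^2$ and using $\tilde\tau\le\tau$ gives $\Xi(\tau)<1$. By Lemma 1(c), $\tau>\tau_*$, which contradicts (22). ∎
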